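# HOW MUCH DELAY DOES A LEARNED LOG-LIKELIHOOD RATIO COST?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUSUM detector is optimal when it accumulates a positive multiple of the log-likelihood ratio (LLR). A learned score incurs an excess delay at the same average run length γ. The usual first-order expansion gives this excess up to an additive constant, which exceeds the excess itself once the score is accurate. We determine the excess in that regime too. Our setting is binary i.i.d. change detection with scores of one observation, an LLR whose density is bounded and has exponential tails, and γ above a constant.

First, under moment conditions, we express the excess through a scale-invariant Kullback–Leibler error, with a remainder that shrinks with that error, up to an LLR tail term. For a bounded LLR and bounded normalized scores with drift bounded below, the formula has *relative* error $O((\log\gamma)^{-1/2})$, uniformly over the scores. Second, for *every* measurable score, the excess is at least a constant times $\log\gamma$ times a truncated squared distance to the LLR up to scale. The distance is measured on an interval around zero where the LLR density is bounded below. Third, in the bounded case, choosing among $M$ atomless scores from $n$ validation observations per regime costs order $\log\gamma\cdot\log M/n$ in delay. For $\log M\le n$ and an LLR density bounded below near zero, no method of learning a score improves this rate.

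## 1 Introduction

Page's cumulative sum (CUSUM) rule is the standard procedure for quickest change detection (Page, 1954). Driven by the true LLR, it has the smallest worst-case delay among all rules with the same average run length (ARL) to a false alarm (Lorden, 1971; Moustakides, 1986; Ritov, 1990). In applications the LLR is replaced by a learned score, often chosen from many saved training checkpoints. The optimality theorem does not say what this replacement costs.

Anonymous (2027) argues that the learning target is the LLR up to a positive factor. That paper relates an estimation error, SINE, to an area under the operating curve, NITA. It proves that the two are oppositely ordered within a family of scores formed by adding multiples of one independent noise. The ordering starts at a threshold that depends on the pair being compared. Weaker assumptions and finite-threshold orderings are left open.

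For a general fixed score, the leading term of the delay is known to be $\log\gamma/\mathcal E$, where $\mathcal E$ is an effective information rate (Siegmund, 1985; Wu & Yang, 2016; Itkin, 2026). Cooper & Meyn (2024) express the loss of rate as a relative entropy. They also expand a Bayesian cost to $o(1)$ for each fixed score. Zabolotnii (2026) gives one-sided ARL and delay bounds at every threshold.

These results do not resolve accurate scores. An error of size $\varepsilon$ contributes about $\varepsilon^2\log\gamma$ to the leading term. Threshold overshoot contributes a constant, and the error can move this constant by order $\varepsilon$. When training continues at a fixed false-alarm requirement, the leading term becomes the smallest of the three. This leads to our question:

*At a given false-alarm level, which estimation error determines the delay of a learned test?*

The answer is the Kullback–Leibler divergence from the post-change law to the law implied by the normalized score. We assume i.i.d. data, an LLR with a bounded and exponentially decaying density, and an ARL above a constant.

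Theorem 3.2 shows, under moment conditions, that the first-order overshoot effects on delay and on false alarms cancel. For bounded LLRs and scores, the resulting formula has small relative error however small the estimation error is. It orders checkpoints without a noise model (Corollary 3.3).

Theorem 3.4 is a converse with no condition on the score. Near-optimality at a *single* operating point forces the score to be close to a multiple of the LLR, on any interval around zero where the LLR density is bounded below. Together, the two theorems give the minimax rate of checkpoint selection in the bounded case (Theorem 3.5).

## 2 Calibrated CUSUM with a Learned Score

**Data and scores.** Observations are i.i.d. with law $P_0$ before the change and $P_1$ after it. The two laws are distinct and mutually absolutely continuous. Write
$$\lambda=\log\frac{dP_1}{dP_0},\qquad I=\mathbb E_1\lambda .$$
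A *score* is a measurable real function $g$ of one observation. Independent noise may be included in the observation, so randomized scores are covered.

**Assumption 2.1 (Continuous LLR).** Under $P_1$, the variable $\lambda$ has a density $f$ with $f(u)\le C_0e^{-\beta|u|}$ for some $C_0,\beta>0$.

Gaussian mean changes and exponential scale changes satisfy this assumption. It concerns only the true LLR, and a learned score may be discrete.

**Excess delay.** For $h>0$ define
$$W_0=0,\qquad W_t=(W_{t-1}+g(X_t))^+,\qquad \tau(g,h)=\inf\{t\ge1:W_t\ge h\}.$$
Set $\mathrm{ARL}(g,h)=\mathbb E_0\tau$ and $D(g,h)=\mathbb E_1\tau$. The recursion is monotone in its initial state, so $D$ is also Lorden's worst-case delay.

If $g$ has an atomless law and $P_0(g>0)>0$, both quantities are continuous in $h$ by dominated convergence. Thresholds with equal ARL give almost surely equal stopping times. We may therefore define $D^*(\gamma)$, for all large γ, as the delay of the λ-CUSUM with ARL γ. By Moustakides (1986), no rule with ARL at least γ has a smaller worst-case delay. The *excess delay* is
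$$\Delta(g,h)=D(g,h)-D^*(\mathrm{ARL}(g,h))\ge0 .$$

**Occupation measures.** Under an observation law $P$ with $P(g>0)>0$, let
$$G(A)=\mathbb E\sum_{t=0}^{\tau-1}\mathbf 1\{W_t\in A\}.$$
This measure is carried by $[0,h)$ and has mass $\mathbb E\tau<\infty$. Both main proofs begin with the following exact identities.

**Proposition 2.2 (Exchange identity).** *Let $F$ be the law of $g$ under $P$. Then*
$$(G*F)[y,\infty)-G[y,\infty)=1,\qquad 0<y\le h. \tag{1}$$
*If a second score $g'$, with $P(g'>0)>0$, has stopping time $\tau'$ and occupation measure $G'$ at the same threshold, then*
$$\mathbb E\tau'-\mathbb E\tau=\iint\big[P(g\ge h-w-s)-P(g'\ge h-w-s)\big]\,G(dw)\,G'(ds). \tag{2}$$

*Proof.* The sum over $t<\tau$ of $\mathbf 1\{W_{t+1}\ge y\}-\mathbf 1\{W_t\ge y\}$ equals one. Since $y>0$, the first indicator equals $\mathbf 1\{W_t+g(X_{t+1})\ge y\}$. Taking expectations gives (1).

Put $y=h-s$ and integrate against $G'(ds)$ to obtain
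$$\mathbb E\tau'=(G*G'*F)[h,\infty)-(G*G')[h,\infty).$$
Exchange the two scores and subtract. □

## 3 Theory

Assumption 2.1 is in force throughout this section and the appendices. The constants $C$ and $\gamma_0$, and those implied by $O(\cdot)$, depend only on $f$ and, where they appear, on $B$ and $J$.

### 3.1 Projective error

Suppose a nonzero score $g$ satisfies $\mathbb E_0e^{\kappa g}=1$ for some $\kappa>0$. This root is unique. The *normalized score* $\bar g=\kappa g$ depends only on the positive ray of $g$. It is the exact LLR of the probability law $Q=e^{\bar g}P_0$ against $P_0$.

**Definition 3.1 (Projective KL error).** With $\xi=\bar g-\lambda$, set
$$\mathcal E(g)=\mathbb E_1\bar g,\qquad \mathcal K(g)=\mathrm{KL}(P_1\|Q)=I-\mathcal E(g)=\mathbb E_1[e^\xi-1-\xi],$$
$$\mathcal V(g)=\mathbb E_1\big[(1+|\lambda|)\,\xi^2e^{3|\xi|}\big].$$
The class $\mathcal G_B$ consists of the scores for which κ exists, $\mathcal E\ge1/B$ and $\mathcal V\le B$. A score is *$B$-bounded* if κ exists, $\mathcal E\ge 1/B$, $|\bar g|\le B$ and $|\lambda|\le B$.

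Both $\mathcal K$ and $\mathcal V$ are quadratic in a small error. We impose no independence, centering or smoothness on ξ.

### 3.2 Main theorem: the excess delay

**Theorem 3.2 (Excess-delay law).** *Let $g\in\mathcal G_B$ and $\gamma=\mathrm{ARL}(g,h)\ge\gamma_0$. Put $\varepsilon^2=\mathcal V(g)+P_1(\lambda>\tfrac12\log\gamma)$. Then*
$$\Big|\Delta(g,h)-\frac{\mathcal K(g)}{\mathcal E(g)}\,D^*(\gamma)\Big|\le C\min\big\{\varepsilon,\ \varepsilon^2\sqrt{\log\gamma}\big\}. \tag{3}$$

The tail term in $\varepsilon^2$ vanishes for bounded λ and large γ. For a Gaussian mean change, it decays faster than every power of γ.

*Proof sketch.* Rescale $g$ so that it shares both its threshold and its ARL with an optimal CUSUM. Under $P_0$, the left side of (2) is then zero. A change of measure turns this equation into almost the same integral as the one that (2) gives under $P_1$. Subtracting the two removes the terms that are linear in the error. The interior of $[0,h)$ produces the main term, and its endpoints produce the remainder. See Appendix B.1.

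**Corollary 3.3 (Uniform checkpoint ordering).** *For $B$-bounded scores and $\gamma\ge\gamma_0$, the following hold.*

1. *At every threshold with ARL γ,*
$$\Delta(g,h)=\frac{\mathcal K(g)}{\mathcal E(g)}\,D^*(\gamma)\,\Big(1+O\big((\log\gamma)^{-1/2}\big)\Big). \tag{4}$$
2. *If $\mathcal K(g_2)>(1+C/\sqrt{\log\gamma})\,\mathcal K(g_1)$ and both scores are run at ARL γ, then $g_1$ has strictly smaller delay.*
3. *Suppose both scores are atomless, $x_0\ge C$ and $\mathcal K(g_2)>(1+C/\sqrt{x_0})\,\mathcal K(g_1)$. Then $g_1$ attains a strictly larger ARL at every delay budget $x\ge x_0$.*

NITA is the normalized area under the curve of attainable ARL against delay budget. Part 3 therefore orders NITA on every common non-saturated box that starts at $x_0$. The required $x_0$ depends only on the *ratio* of the two errors, so it does not grow as both checkpoints improve.

### 3.3 Beyond moment conditions: arbitrary scores

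A learned score may have rare, very large errors, and its root κ may not exist. Such a score still has to approximate the LLR to perform well.

**Theorem 3.4 (Converse at one operating point).** *Let $J$ be a compact interval with $0$ in its interior, on which $f$ is bounded away from zero. For every measurable score $g$ and every threshold with $\gamma_0\le\gamma=\mathrm{ARL}(g,h)<\infty$,*
$$\Delta(g,h)\ \ge\ \frac{\log\gamma}{C}\ \inf_{\alpha>0}\ \mathbb E_1\big[\min\{1,(\alpha g-\lambda)^2\};\ \lambda\in J\big]. \tag{5}$$

Some localization is unavoidable, because CUSUM treats all increments above its threshold alike. For Gaussian mean changes, $J$ can be any compact interval around zero.

*Proof sketch.* We form the lower envelope of a Lagrangian cost over all states of the learned CUSUM. The excess delay dominates a sum of nonnegative losses, spread over order $\log\gamma$ evidence levels. At some level the loss is $O(\Delta/\log\gamma)$. There, a single monotone function approximately converts sums of one, two and three scores into the corresponding LLR sums. Stability of Cauchy's functional equation then makes $g$ approximately proportional to λ. See Appendix B.3.

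### 3.4 Practical checkpoint selection: the minimax rate

Fix scores $g_1,\dots,g_M$. Draw $n$ independent validation observations from each regime, and write $\hat{\mathbb E}_0,\hat{\mathbb E}_1$ for their averages. Let $\hat\kappa_m$ be the positive root of $\hat{\mathbb E}_0e^{\kappa g_m}=1$, or zero if there is none. Select
$$\hat m\in\arg\max_m\ \hat\kappa_m\,\hat{\mathbb E}_1g_m .$$
This rule uses neither the true LLR nor simulated false alarms. For an atomless score, write $\Delta_m(\gamma)$ for the excess delay of $g_m$ at ARL γ.

**Theorem 3.5 (Finite-sample selection).**

1. ***Upper bound.*** *Let the scores be atomless and $B$-bounded, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\gamma\ge\gamma_0$,*
$$\sqrt{\Delta_{\hat m}(\gamma)}\le\Big(1+\frac{C}{\sqrt{\log\gamma}}\Big)\min_m\sqrt{\Delta_m(\gamma)}+C\sqrt{\frac{\log\gamma\,\log(10M/\delta)}{n}} . \tag{6}$$
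2. ***Lower bound.*** *Suppose $f$ has bounded support and is bounded below near zero. For all $M\ge2$ and $n\ge1$, there are $M$ models with a common pre-change law, each with LLR density $f$, such that:*
   - *Under each model, the $M$ LLRs are atomless $B$-bounded scores, with $B$ depending only on $f$.*
   - *Every procedure that maps the validation data to a measurable score $\hat g$ has, under some model and with probability at least $1/4$,*
$$\Delta(\hat g,h)\ge\frac{\log\gamma}{C}\min\Big\{1,\frac{\log M}{n}\Big\}\quad\text{whenever }\gamma_0\le\gamma=\mathrm{ARL}(\hat g,h)<\infty .$$

In part 2, one candidate has zero excess delay. The last term of (6) is therefore rate-optimal at fixed confidence when $\log M\le n$. This remains true for procedures that combine or retrain the checkpoints. The proof is in Appendix B.4.

## 4 Examples

**What does estimating a Gaussian mean cost?** Let $P_0=\mathcal N(0,\mathrm{Id}_d)$ and $P_1=\mathcal N(\mu,\mathrm{Id}_d)$. Estimate μ by the mean $\hat\mu$ of $n$ post-change observations. The score $\hat\mu\cdot x-|\hat\mu|^2/2$ is normalized. It has $\mathcal K=|\hat\mu-\mu|^2/2$, and $\mathcal V=O(\mathcal K)$ for $\hat\mu$ near μ. At the threshold with ARL γ, Theorem 3.2 gives
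$$n|\mu|^2\,\Delta/D^*(\gamma)\ \Rightarrow\ \chi^2_d$$
whenever $n,\gamma\to\infty$ with $n$ at most polynomial in γ. This includes $n\gg\log\gamma$, where Δ tends to zero.

**Does SINE order general checkpoints?** It does not. Let $\lambda\sim\mathcal N(\pm2,4)$ in the two regimes. Compare $g_1=\lambda+b$ with $g_2=\lambda+\sigma N$, where $N$ is independent standard normal. Then
$$\mathcal K(g_1)=b^2/2,\qquad \mathcal K(g_2)=2\sigma^2/(4+\sigma^2).$$
SINE is the sine of the $L^2$ angle between the learned and true cumulative trajectories. Take records of length 50, drawn from either regime with equal probability. Both cumulative errors are orthogonal to the true trajectory. Their squared norms are $b^2\sum_{t\le50}t^2$ and $\sigma^2\sum_{t\le50}t$, and the two sums have ratio $101/3$.

For $\sigma^2=30b^2$, SINE therefore prefers $g_2$. By Theorem 3.2, the excess delay of $g_2$ is asymptotically 30 times that of $g_1$ as $b\to0$ with $\gamma\ge1/b$.

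**Is a continuous LLR needed?** Some such condition is. Let $\lambda=\pm1$ and $g=\lambda+\sigma U$, with $U$ independent and uniform on $[-1,1]$. Fix a half-integer threshold. The two CUSUM statistics differ by at most $\sigma t$ at time $t$. They thus stop together unless the optimal one runs for at least $1/(2\sigma)$ steps. Their operating points differ by an amount exponentially small in $1/\sigma$, although $\mathcal K(g)\asymp\sigma^2$.

## 5 Conclusion

For a bounded LLR with a bounded density, the projective KL error determines the excess CUSUM delay of $B$-bounded scores up to a uniformly vanishing relative error. It can be validated from single observations, at a rate that is minimax when the density is bounded below near zero. Under that last condition, arbitrary scores must also recover the LLR locally, up to scale, to be near-optimal.

The results concern binary i.i.d. CUSUM with scores of one observation. They do not cover the sequential probability ratio test, dependent data or small ARLs. We do not compute $C$ or $\gamma_0$, and we do not claim that the factor $\sqrt{\log\gamma}$ in (3) is optimal.

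# APPENDIX

## A Mathematical Foundations

For a signed measure $G$, write $\|G\|=\sup_y|G|([y,y+1])$. Partial sums of the score and of λ are denoted by $S_t$ and $\Lambda_t$. We enlarge $B$ if necessary so that $\lambda\in\mathcal G_B$.

**Lemma A.1 (Uniform renewal bounds).** *Let $\bar g\in\mathcal G_B$ be normalized. Run CUSUM with score $g=\alpha\bar g$, where $\alpha\in[1/2,2]$, and threshold $h\ge1$.*

1. *Under both $P_1$ and $Q$, we have $\mathbb E\bar g\ge1/C$ and $\mathbb Ee^{|\bar g|/C}\le C$. The number of visits to any unit interval has second moment at most $C$. Moreover,*
$$\|G\|\le C,\qquad \mathbb E(W_\tau-h)\le C,\qquad h/C\le\mathbb E\tau\le Ch .$$
2. *The occupation measures under $P_0$ and $Q$ satisfy*
$$G_0(dw)=\rho\,e^{(h-w)/\alpha}G_Q(dw),\qquad 1\le\rho\le C. \tag{7}$$
*In particular, $\log\mathrm{ARL}=h/\alpha+O(1)$.*

*Proof.* We have $\mathbb E_1e^{3|\xi|}\le e^3+B$ and $dQ/dP_1=e^\xi$. Cauchy–Schwarz and Assumption 2.1 give the exponential moments.

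Since $\mathbb E_1\bar g\ge1/B$ and $\mathbb E_1\bar g^2\le C$, the event $A=\{\bar g\ge1/(2B)\}$ has $P_1(A)\ge1/C$. The inequality $P_1(A)^2\le Q(A)\,\mathbb E_1e^{-\xi}$ gives $Q(A)\ge1/C$. Hence
$$\mathbb E_Q\bar g=\mathbb E_Q[\bar g-1+e^{-\bar g}]\ge1/C .$$

Under either law, a Chernoff bound now gives $P(S_t\le1)\le Ce^{-t/C}$. A return to a unit interval after $t$ steps requires the intervening score sum to be at most one. The expected number of visits is thus at most $C$ from every initial state. The Markov property bounds the second moment.

It follows that $\|G\|\le C$ and $\mathbb E\tau\le Ch$. Also $\mathbb E(W_\tau-h)=\int\mathbb E(w+g-h)^+G(dw)\le C$. Wald's identity gives $h\le\mathbb E\tau\,\mathbb Eg^+$.

For part 2, let $N=\inf\{t\ge1:S_t\notin(0,h)\}$. Let $H$ be the occupation measure of $(S_t)_{t<N}$ and put $p=P(S_N\ge h)$. Regeneration at zero gives $G=H/p$. By change of measure,
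$$H_0(dw)=e^{-w/\alpha}H_Q(dw),\qquad p_0=p_Q\,e^{-h/\alpha}\,\mathbb E_Qe^{-(W_\tau-h)/\alpha}.$$
Thus (7) holds with $1/\rho=\mathbb E_Qe^{-(W_\tau-h)/\alpha}$, and Jensen's inequality bounds ρ. Finally, $1\le\int e^{-w/\alpha}G_Q(dw)\le C$. □

**Lemma A.2 (Occupation density of the optimal CUSUM).** *For $h\ge1$, the $P_1$-occupation measure $G^*$ of the λ-CUSUM has an atom of mass at most $C$ at zero. On $(0,h)$ it has density*
$$1/I+O\big(e^{-\min(s,h-s)/C}\big).$$

*Proof.* We first recall the renewal estimate of Stone (1965), with a proof for our case. The transform $\hat f(z)=\int e^{zu}f(u)\,du$ is analytic for $|\Re z|<\beta$. It tends to zero uniformly as $|\Im z|\to\infty$ in smaller closed strips. Also $|\hat f(it)|<1$ for real $t\ne0$, and $\hat f'(0)=I$.

Choose $\theta>0$ so small that $\hat f(-\theta)<1$ and zero is the only root of $1-\hat f$ in $|\Re z|\le\theta$. On $\Re z=-\theta$, the function $\sum_{n\ge2}f^{*n}$ has transform $\hat f^2/(1-\hat f)$. By Plancherel's theorem, this expression is integrable on both lines $\Re z=\pm\theta$. Invert on the left line, and for $s>0$ shift the contour to the right line. The renewal measure $U=\delta_0+u(s)\,ds$ then satisfies
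$$u(s)=I^{-1}\mathbf 1\{s>0\}+O(e^{-\theta|s|}).$$

Take $H,N,p$ as in the previous proof. The strong Markov property gives $H=U-\mathbb E_1U(\cdot-\Lambda_N)$. Since $\Lambda_N\notin(0,h)$, the density of $H$ on $(0,h)$ is $p/I+O(e^{-\theta\min(s,h-s)})$. Divide by $p$ and use $1/p=G^*\{0\}\le C$. □

**Lemma A.3 (Monotone agreement forces proportionality).** *Let $J=[-L_1,L_2]$ with $L_1,L_2>0$. Let $(\lambda_i,g_i)$ be i.i.d. real pairs with $\lambda_i$ uniform on $J$. Suppose a nondecreasing function φ satisfies*
$$\mathbb E(\varphi(S_k)-\Lambda_k)^2\le\eta,\qquad k=1,2,3,$$
*where $\eta>0$. Then some $\alpha>0$ satisfies $\mathbb E\min\{1,(\alpha g-\lambda)^2\}\le C\eta$, with $C$ depending only on $J$.*

*Proof.* We may assume that η is small. Let $(\lambda,g)$ and $(\lambda',g')$ be independent copies. Define
$$e(\ell,s)=\mathbb E|\varphi(s+g)-\ell-\lambda| .$$
Jensen's inequality gives $\mathbb E\,e(\Lambda_k,S_k)^2\le\eta$ for $k=0,1,2$.

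*Step 1: equal evidence gives nearly equal scores.* Fix ℓ and $s\le s'$. Put $Y=|\varphi(s+g)-\ell-\lambda|$ and $Y'=|\varphi(s'+g')-\ell-\lambda'|$. By monotonicity, $g-g'\le s'-s$ implies $\lambda-\lambda'\le Y+Y'$.

Since $\lambda'$ is uniform and independent of $(\lambda,Y)$, we have $P(0<\lambda-\lambda'\le2Y)\le C\,\mathbb EY$. The same bound holds for $Y'$. Therefore
$$P(g-g'\le s'-s,\ \lambda>\lambda')\le C\,[e(\ell,s)+e(\ell,s')]. \tag{8}$$
By symmetry, $P(g-g'\le t)=\frac12+\frac12P(|g-g'|\le t)$ for $t\ge0$. Hence
$$P(|g-g'|\le s'-s)\le C\,[e(\ell,s)+e(\ell,s')]. \tag{9}$$

In particular, $P(g=g')\le C\sqrt\eta$. Put $L=\min(L_1,L_2)$ and $\pi_0=L/(4|J|)$. We can therefore rescale $g$, and the argument of φ, so that
$$P(|g|>1)\le\pi_0\le P(|g|\ge1).$$
Partition $[-1,1]$ into $\lceil2/t\rceil$ equal intervals. Cauchy–Schwarz gives $P(|g-g'|\le t)\ge\min(1,t)/C$. Thus (9) yields
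$$\min(1,|s-s'|)\le C\,[e(\ell,s)+e(\ell,s')]. \tag{10}$$

*Step 2: an approximate Cauchy equation.* Now draw $(\lambda_1,\lambda_2)$ uniformly from $\Omega=\{(s,t):s,t,s+t\in J\}$, and set $\lambda_3=\lambda_1+\lambda_2$. Given these, draw the $g_i$ independently from the conditional law of $g$ given $\lambda=\lambda_i$.

Each pair $(\lambda_i,g_i)$ has a law within constant factors of the original law. The joint law of the first two pairs is at most a constant times the product law. By (10),
$$\mathbb E\min\{1,(g_1+g_2-g_3)^2\}\le C\eta .$$
Given the first pair, $\lambda_2$ and $\lambda_3$ are each uniform on a subinterval of $J$ of length at least $L$. So $|g_2|,|g_3|\le1$ with conditional probability at least $1/2$. It follows that $P(|g|>3)\le C\eta$.

Let $\tilde g$ be $g$ clipped to $[-3,3]$, and let $\psi(t)=\mathbb E[\tilde g\mid\lambda=t]$. Then $\mathbb E(\tilde g_1+\tilde g_2-\tilde g_3)^2\le C\eta$. Conditional independence gives
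$$\mathbb E(\tilde g-\psi(\lambda))^2+\|\mathsf T\psi\|^2_{L^2(\Omega)}\le C\eta,\qquad \mathsf T\psi(s,t):=\psi(s)+\psi(t)-\psi(s+t).$$

*Step 3: linearity.* Average $\mathsf T\psi(s,t)$ over the admissible $t$, an interval of length at least $L$. The result is $\psi(s)-\mathsf A\psi(s)$, where $\mathsf A$ is an integral operator with bounded kernel. Thus $\mathsf A$ is compact on $L^2(J)$, and
$$\|\psi\|_2\le C\|\mathsf T\psi\|_2+\|\mathsf A\psi\|_2\qquad\text{for all }\psi\in L^2(J).$$
Any bounded sequence with $\mathsf T\psi_n\to0$ therefore has a convergent subsequence. Hence $\mathsf T$ is bounded below on the orthogonal complement of its kernel.

If $\mathsf T\psi=0$, then $\psi=\mathsf A\psi$ is continuous and solves Cauchy's equation on Ω, so it is linear. Consequently, $\mathbb E(\tilde g-\nu\lambda)^2\le C\eta$ for some real ν.

Since $\mathbb E\tilde g^2\ge\pi_0$, we have $|\nu|\ge1/C$. For small η, a negative ν would contradict (8) at $\ell=s=s'=0$. Take $\alpha=1/\nu$. □

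## B Proofs

### B.1 Proof of Theorem 3.2

*Step 1: common threshold.* Let $\bar h$ be the given threshold in the units of $\bar g$. From now on, $h$ denotes the threshold of the λ-CUSUM with ARL γ. By Lemma A.1, both equal $\log\gamma+O(1)$.

Put $\alpha=h/\bar h$ and replace $g$ by $\alpha\bar g$, with threshold $h$. This preserves the stopping time, and $|\alpha-1|\le C/h$. Set
$$\zeta=g-\lambda=\alpha\xi+(\alpha-1)\lambda,\qquad Z=\max(|\xi|,|\zeta|),\qquad \varepsilon_1=\varepsilon+|\alpha-1|\le C .$$
The function $\phi(x)=x^2e^{2|x|}$ is convex, so $\phi(\zeta)\le\frac34\phi(\frac43\alpha\xi)+\frac14\phi(4(\alpha-1)\lambda)$. For large $h$ we have $\alpha\le9/8$ and $8|\alpha-1|\le\beta/2$. Hence
$$\mathbb E_1\big[(1+|\lambda|)Z^2e^{2Z}\big]\le C\varepsilon_1^2. \tag{11}$$

Let $G_1,G_Q$ be the occupation measures of the $g$-CUSUM under $P_1,Q$. Let $F_1,F_Q$ be the corresponding laws of $g$. In both cases,
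$$G=G\{0\}\delta_0+(G*F)|_{(0,h)}. \tag{12}$$

*Step 2: two exact equations.* Define
$$k_1(u)=P_1(g\ge u)-P_1(\lambda\ge u),\qquad k_0(u)=e^u\big[P_0(g\ge u)-P_0(\lambda\ge u)\big].$$
Their integrals are $\int k_1=\mathbb E_1\zeta$ and $\int k_0=\mathbb E_1(e^\zeta-1)$. For a signed measure $G$ on $[0,h)$, put
$$\Phi(G,k)=\iint k(h-w-s)\,G(dw)\,G^*(ds)-\frac{G(\mathbb R)}{I}\int k .$$
Let $\tilde G(dw)=e^{(1-1/\alpha)w}G_Q(dw)$. This weight lies between $1/C$ and $C$ on $[0,h)$.

Apply (2) under $P_1$. Then apply it under $P_0$, where the two ARLs agree, and substitute (7) for both scores. We obtain
$$D^*-D=\frac DI\int k_1+\Phi(G_1,k_1),\qquad 0=\frac{\tilde G(\mathbb R)}I\int k_0+\Phi(\tilde G,k_0). \tag{13}$$

*Step 3: kernel bounds.* By Lemma A.2, $G^*$ minus $1/I$ times Lebesgue measure on $\mathbb R$ consists of a bounded atom at zero and a density $v$. This density decays exponentially away from the endpoints inside $(0,h)$, and it equals $-1/I$ outside. Therefore $\int|v(h-w-u)|\,|G|(dw)\le C\|G\|(1+|u|)$, and
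$$|\Phi(G,k)|\le C\,(|G|*|k|)(h)+C\|G\|\int(1+|u|)\,|k(u)|\,du. \tag{14}$$

For $j=0,1$, let $K_j(u)=\mathbb E_1[Z^je^Z\mathbf 1\{|u-\lambda|\le Z\}]$. We have
$$k_0(u)=\mathbb E_1\big[e^{u-\lambda}(\mathbf 1\{g\ge u\}-\mathbf 1\{\lambda\ge u\})\big],$$
and the indicators differ only if $|u-\lambda|\le Z$. Hence $|k_0|\le K_0$ and $|k_0-k_1|\le K_1$. From (11),
$$\int(1+|u|)K_j(u)\,du\le C\varepsilon_1^{j+1},\qquad K_j(h)\le C\varepsilon_1^2. \tag{15}$$
The first bound uses Cauchy–Schwarz when $j=0$. For the second, split at $Z=1$. On $\{Z\le1\}$, the indicator forces $\lambda\ge h-1>\frac12\log\gamma$.

The occupation measures of $g$ may be discrete. To control the first term of (14), we use one more step of the walk. For positive $G$, we claim
$$\begin{aligned}(G*F_Q*K_0)(h)&\le C\|G\|\,\varepsilon_1,\\ (G*F_1*K_1)(h)+(G*|F_Q-F_1|*K_0)(h)&\le C\|G\|\,\varepsilon_1^2.\end{aligned} \tag{16}$$
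Let primes denote an independent $P_1$-observation. We have $e^{\xi'}\le e^{Z'}$ and $|e^{\xi'}-1|\le Z'e^{Z'}$. Each convolution in (16) is therefore at most
$$\int\mathbb E\Big[(Z\vee Z')^j\,e^{2(Z\vee Z')}\,\mathbf 1\{|h-w-\lambda-\lambda'|\le2(Z\vee Z')\}\Big]G(dw),$$
with $j=0$ in the first line and $j=1$ in the second.

By symmetry, we may replace $Z\vee Z'$ by $Z$ at the cost of a factor two. Now $\lambda'$ is independent of $(\lambda,Z)$ and has density $f$. Integrating it out gives the bound $8\|G*f\|_\infty\,\mathbb E_1[Z^{j+1}e^{2Z}]$. Assumption 2.1 gives $\|G*f\|_\infty\le C\|G\|$. By (11), the expectation is at most $C\varepsilon_1^{j+1}$. This proves (16).

*Step 4: the scale.* By (12), (15) and (16), $(G_Q*K_0)(h)\le C\varepsilon_1$. Hence (14) gives $|\Phi(\tilde G,k_0)|\le C\varepsilon_1$. Since $\tilde G(\mathbb R)\ge h/C$, the second equation of (13) yields $|\int k_0|\le C\varepsilon_1/h$.

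On the other hand, Lemma A.1 and Taylor's formula give, for large $h$,
$$\Big|\int k_0\Big|=\big|\mathbb E_Qe^{(\alpha-1)\bar g}-1\big|\ge|\alpha-1|/C .$$
Thus $h|\alpha-1|\le C(\varepsilon+|\alpha-1|)$. For large $h$, we conclude that
$$|\alpha-1|+\Big|\int k_0\Big|\le C\varepsilon/h,\qquad \varepsilon_1\le C\varepsilon,\qquad |\tilde G-G_Q|\le C\varepsilon\,G_Q. \tag{17}$$

*Step 5: comparison of occupation measures.* Let $\vartheta=\min(1,\varepsilon\sqrt h)$, so that $\varepsilon\le C\vartheta$. By Wald's identity, the KL divergence between the laws of the stopped sample under $P_1$ and $Q$ is $\mathcal K D\le C\varepsilon^2h$. Their Hellinger distance is therefore at most $C\vartheta$.

If $|\psi|\le1$ is supported in a unit interval, then $\sum_{t<\tau}\psi(W_t)$ has bounded second moment under both laws. Cauchy–Schwarz gives
$$\|G_Q-G_1\|\le C\vartheta,\qquad\text{and so}\qquad\|\tilde G-G_1\|\le C\vartheta. \tag{18}$$
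By (12) and (17),
$$|\tilde G-G_1|\le C\varepsilon\,G_Q+C\vartheta\,\delta_0+|G_Q-G_1|*F_Q+G_1*|F_Q-F_1| .$$
Convolve with $K_0$ and apply (15), (16) and (18) to the four terms. This gives $(|\tilde G-G_1|*K_0)(h)\le C\varepsilon\vartheta$. Similarly, (12), (15) and (16) give $(G_1*K_1)(h)\le C\varepsilon^2$. By (14),
$$|\Phi(\tilde G-G_1,k_0)|\le C\varepsilon\vartheta,\qquad|\Phi(G_1,k_0-k_1)|\le C\varepsilon^2. \tag{19}$$

*Step 6: cancellation.* Subtract the equations in (13):
$$\Delta=\frac DI\,\mathbb E_1[e^\zeta-1-\zeta]+\frac{\tilde G(\mathbb R)-D}{I}\int k_0+\Phi(G_1,k_0-k_1)+\Phi(\tilde G-G_1,k_0).$$
By (18), $|\tilde G(\mathbb R)-D|\le Ch\vartheta$. The last three terms are thus $O(\varepsilon\vartheta)$ by (17) and (19).

Since $\zeta-\xi=(\alpha-1)\bar g$, we also have
$$\big|\mathbb E_1[e^\zeta-1-\zeta]-\mathcal K\big|\le|\alpha-1|\,\mathbb E_1\big[|\bar g|Ze^Z\big]\le C\varepsilon^2/h .$$
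Hence $\Delta=\mathcal KD/I+O(\varepsilon\vartheta)$. Substitute $D=D^*+\Delta$ and use $I-\mathcal K=\mathcal E\ge1/B$. This proves (3). □

### B.2 Proof of Corollary 3.3

Here $|\xi|\le2B$, so $\mathcal V\le C\,\mathbb E_1\xi^2\le C\mathcal K\le C$. The tail term vanishes for large γ, and $D^*(\gamma)\asymp\log\gamma$ by Lemma A.1. Theorem 3.2 gives part 1. Part 2 follows because the ratio of the two values of $\mathcal K/(I-\mathcal K)$ is at least the ratio of the two values of $\mathcal K$.

For part 3, continuity gives a threshold at which $g_2$ has delay exactly $x$. Its ARL γ is the largest that $g_2$ attains within this budget, and $\log\gamma\ge x/C$. By part 2, $g_1$ reaches ARL γ with delay below $x$. Raise its threshold until the delay equals $x$. The stopping time increases with positive probability under $P_1$, and hence under $P_0$. Its ARL therefore exceeds γ. □

### B.3 Proof of Theorem 3.4

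Write $h_g$ for the threshold of $g$. Let $h=\log\gamma+O(1)$ be the threshold of the λ-CUSUM with the same ARL, and let ρ be its constant in (7). The expectation in (5) is at most one. We may thus assume $\Delta\le\delta_0h$ for a small constant $\delta_0$. Then $D\le Ch$.

*Step 1: a Lagrangian envelope.* Let $G_0,G_1$ be the occupation measures of the $g$-CUSUM. Define
$$a(w)=\rho^{-1}G_0[h_g-w,\infty),\qquad d(w)=G_1[h_g-w,\infty),\qquad R(x,w)=e^{-x}a(w)-d(w).$$
Both $a$ and $d$ are nondecreasing. For $w\le0$, $R(x,w)=0$. For $w\ge h_g$, $R(x,w)$ equals $T(x):=e^{-x}\gamma/\rho-D$.

Put $\chi(x)=1-e^{-x}/\rho$. By (1) and a change of measure,
$$R(x,w)=\chi(x)+\mathbb E_1R(x+\lambda,w+g),\qquad 0\le w<h_g. \tag{20}$$
The envelope $\Psi(x)=\inf_wR(x,w)$ is continuous and nonincreasing, with values in $[-D,0]$.

Let $R^*$ be the same construction for $(\lambda,h)$. By (7),
$$\Psi^*(x):=R^*(x,x)=-\int(1-e^{h-s-x})^+G^*(ds),$$
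$$T(x)+\Delta-\Psi^*(x)=\int(e^{h-s-x}-1)^+G^*(ds). \tag{21}$$
Thus $\Psi^*=0$ on $(-\infty,0]$. By Lemma A.2, $\Psi^*(x)=-x/I+O(1)$ on $[0,h]$. We also have
$$\chi(x)+\mathbb E_1\Psi^*(x+\lambda)-\Psi^*(x)\ge0,\qquad x\ge0. \tag{22}$$
Indeed, the left side is continuous, and it vanishes on $[0,h)$ by (20) for $R^*$. The function in (21) is nonincreasing and vanishes for $x\ge h$. Since $\mathbb E_1T(x+\lambda)=T(x)$, the left side of (22) is nondecreasing on $[h,\infty)$.

*Step 2: the excess delay dominates local losses.* We have
$$\Psi(x)-T(x)=\inf_w\big[D-d(w)-e^{-x}(\gamma/\rho-a(w))\big].$$
This function is nonpositive and nondecreasing. It vanishes for large $x$, because $D-d(w)\ge G_1\{0\}\ge1$ for $w<h_g$. Hence $\{\Psi=T\}=[h',\infty)$ for some $h'$. The inequality $T(h')\le0$ gives $e^{h'}\ge\gamma/(\rho D)$, so $h'\ge0.9h$ for large $h$.

For $x<h'$, the infimum defining Ψ may be restricted to $w\in[0,h_g)$. Equation (20) then shows that
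$$b(x):=\Psi(x)-\chi(x)-\mathbb E_1\Psi(x+\lambda)\ge0 .$$

Consider the bounded function $r=\Psi-\Psi^*+\Delta$. By (21), $r\ge0$ on $[h',\infty)$. Also $r(0)\le\Delta$, and $r(x)\ge r(0)$ for $x\le0$. By (22),
$$r(x)\ge b(x)+\mathbb E_1\,r\big((x+\lambda)^+\big),\qquad 0\le x<h' .$$
Apply optional stopping to the λ-CUSUM with threshold $h'$. It shows that $r\ge0$ on $[0,\infty)$. Starting from zero, it also gives $\mathbb E_1\sum_{t<\tau}b(W_t)\le\Delta$. Lemma A.2 yields
$$\int_{0.05h}^{0.7h}b(x)\,dx\le2I\Delta. \tag{23}$$

Stopping instead on crossing a level $x\in[1,0.8h]$ gives $\mathbb E_1r(W_\tau)\le\Delta$. With probability at least $1/2$, the overshoot is at most $C$. Some $x'\in[x,x+C]$ therefore has $r(x')\le2\Delta$. Together with $r\ge0$ and the monotonicity of Ψ, this proves
$$\Psi(x)=-x/I+O(1+\Delta),\qquad 0\le x\le0.8h. \tag{24}$$

*Step 3: decomposition into threshold losses.* Consider the lower boundary of the closed convex hull of the points $(d(w),a(w))$. It is continuous, convex and nondecreasing on $[0,D]$, and it starts at zero. Write it as $m\mapsto\int_0^me^{y(m')}dm'$, where $y$ is nondecreasing and may equal $-\infty$. Then
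$$\Psi(x)=-\int_0^D(1-e^{y(m)-x})^+dm,\qquad R(x,w)\ge\int_0^{d(w)}(e^{y(m)-x}-1)\,dm .$$
Define $\Gamma(x,w)=R(x,w)-\Psi(x)$ and
$$\ell_m(x,w)=\min(1,|x-y(m)|)\,\big|\mathbf 1\{m<d(w)\}-\mathbf 1\{y(m)<x\}\big| .$$
Since $|e^u-1|\ge\frac12\min(1,|u|)$, subtraction gives
$$\int_0^D\ell_m(x,w)\,dm\le2\,\Gamma(x,w). \tag{25}$$

The measure of $\{m:y(m)\le x\}$ lies between $-\Psi(x)$ and $-2\Psi(x+1)$. For small $\delta_0$ and large $h$, (24) therefore implies that
$$\mathcal M=\{m:0.1h<y(m)\le0.6h\}$$
has measure at least $0.3h/I$. It also implies
$$\Gamma(x,w)\ge h/C\qquad\text{for }x\in[0.05h,0.7h],\ w\notin[0,h_g). \tag{26}$$
Indeed, $\Gamma=-\Psi(x)$ when $w<0$, while $\Gamma\ge T(x)\ge e^{0.3h}/C-Ch$ when $w\ge h_g$.

*Step 4: one level has small loss.* Fix $\delta>0$. For $x\in[0.08h,0.65h]$, choose a piecewise constant $w(x)\in[0,h_g)$ with $\Gamma(x,w(x))\le\delta/h$. This is possible by continuity in $x$.

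Work under $P_1$. Let $A_k$ be the event that the first $k$ LLR increments lie in $J$. Let σ be the first $k$ with $w(x)+S_k\notin[0,h_g)$. For $k\le3$ and large $h$, we have $x+\Lambda_k\in[0.05h,0.7h]$ on $A_k$.

By (20), $\mathbb E_1\Gamma(x'+\lambda,w+g)=\Gamma(x',w)+b(x')$ whenever $w\in[0,h_g)$. Since Γ and $b$ are nonnegative here, induction gives, for $k\le3$,
$$\mathbb E_1\big[\Gamma(x+\Lambda_k,w(x)+S_k);A_k,\ \sigma\ge k\big]\le\bar b(x):=\frac\delta h+\sum_{j=0}^2\mathbb E_1[b(x+\Lambda_j);A_j].$$
By (26), it follows that $P_1(A_k,\sigma<k)\le C\bar b(x)/h$.

Use (25) on $\{\sigma\ge k\}$, and use $\int\ell_m\,dm\le D\le Ch$ on $\{\sigma<k\}$. We obtain
$$\int_0^D\mathbb E_1\big[\ell_m(x+\Lambda_k,w(x)+S_k);A_k\big]\,dm\le C\bar b(x).$$
By (23), $\int\bar b(x)\,dx\le C(\Delta+\delta)$. Hence some $m\in\mathcal M$ satisfies
$$\sum_{k=1}^3\int_{0.08h}^{0.65h}\mathbb E_1\big[\ell_m(x+\Lambda_k,w(x)+S_k);A_k\big]\,dx\le C(\Delta+\delta)/h. \tag{27}$$

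*Step 5: a monotone calibration.* Write $J=[-L_1,L_2]$. For this $m$, define the nondecreasing function
$$\varphi(s)=-3L_1+\int_{-3L_1}^{3L_2}\mathbf 1\big\{m<d\big(w(y(m)-u)+s\big)\big\}\,du .$$
On $A_k$, replacing the indicator by $\mathbf 1\{u<\Lambda_k\}$ gives the value $\Lambda_k$. At $s=S_k$, the two indicators thus differ on a set of $u$ of measure at least $|\varphi(S_k)-\Lambda_k|$. The integral of $\min(1,|\Lambda_k-u|)$ over that set is at least $(\varphi(S_k)-\Lambda_k)^2/C$.

Substituting $x=y(m)-u$ in (27) gives
$$\mathbb E_1\big[(\varphi(S_k)-\Lambda_k)^2;A_k\big]\le C(\Delta+\delta)/h,\qquad k=1,2,3 .$$
Restrict $P_1$ to $\{\lambda\in J\}$ and reweight it by $1/(|J|f(\lambda))$. The weight is bounded above and below, and it makes λ uniform on $J$. Apply Lemma A.3, undo the reweighting, and let $\delta\downarrow0$. This proves (5). □

### B.4 Proof of Theorem 3.5

*Upper bound.* The selector is scale invariant, so assume each score is normalized. Put $s^2=\log(10M/\delta)/n$ and $e_m=\sqrt{\mathcal K(g_m)}$. Every candidate has $\Delta_m\le C\log\gamma$, so we may assume that $s$ is below a small constant.

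Apply Bernstein's inequality to $e^\lambda$, $e^{g_m}-e^\lambda$ and $g_me^{g_m}$ under $P_0$, and to λ and $g_m-\lambda$ under $P_1$. These are at most $5M$ bounded functions. The two differences have standard deviation $O(e_m)$. With probability at least $1-\delta$, all sampling errors are $O(s)$, and those of the differences are $O(se_m+s^2)$.

On this event, put $Y_0=\hat{\mathbb E}_0e^\lambda-1$ and $Y_1=\hat{\mathbb E}_1\lambda-I$. The convex function $\psi_m(\kappa)=\hat{\mathbb E}_0e^{\kappa g_m}-1$ vanishes at zero and satisfies
$$\psi_m(1)=Y_0+O(se_m+s^2),\qquad \psi_m'(1)=\mathbb E_Qg_m+O(s)\ge1/C,\qquad \sup_{[0,2]}|\psi_m''|\le C .$$
Its positive root therefore exists, and
$$\hat\kappa_m=1-\psi_m(1)/\mathbb E_Qg_m+O(s^2).$$
Since $\mathbb E_Qg_m=\mathbb E_1g_m+O(e_m)$, we obtain
$$\hat\kappa_m\hat{\mathbb E}_1g_m=I-e_m^2+Y_1-Y_0+O(se_m+s^2).$$

The term $Y_1-Y_0$ is common to all candidates. Hence $e_{\hat m}^2\le e_m^2+Cs(e_{\hat m}+e_m)+Cs^2$ for every $m$, which gives $e_{\hat m}\le e_m+Cs$. The map $e\mapsto e/\sqrt{I-e^2}$ is increasing and Lipschitz on $[0,\sqrt{I-1/B}]$. Now (4) gives (6).

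*Lower bound.* Take a base pair $(P_0,P_1)$ with LLR density $f$. Put
$$I'=I+\mathrm{KL}(P_0\|P_1),\qquad \pi=\frac1{I'}\min\Big\{\frac I2,\frac{\log M}{10n}\Big\}.$$
An observation is $(A,X^0,\dots,X^M)$, with $A\sim\mathrm{Bernoulli}(\pi)$. Under the pre-change law $\mathbf P_0$, the coordinates $X^j$ are i.i.d. with law $P_0$ and independent of $A$. Under post-change model $m$, one coordinate has law $P_1$ instead. It is $X^0$ if $A=0$, and $X^m$ if $A=1$.

The LLR of model $m$ is $\lambda_m=\lambda(X^{mA})$, which has density $f$ under that model. Distinct models have KL divergence $\pi I'$. Under each model, every $\lambda_m$ is thus bounded, atomless and normalized, with $\mathcal E\ge I/2$.

The validation samples of distinct models have divergence at most $(\log M)/10$. Every test among the models therefore errs with probability at least $1/4$ under some model. This follows from Fano's inequality for $M\ge3$ and from Pinsker's inequality for $M=2$.

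Choose $r>0$ so that $f$ is bounded below on $J=[-2r,2r]$. For any score $g$, let
$$p_m(g)=\mathbf P_0\big(r\le|\lambda_m|\le2r,\ g\lambda_m\le0\ \big|\ A=1\big).$$
For $m\ne m'$, consider the event $\{\lambda_m\in[r,2r],\ \lambda_{m'}\in[-2r,-r]\}$. Given $A=1$, it has probability $2c$, where $c>0$ depends only on $f$. On this event, $g\lambda_m\le0$ or $g\lambda_{m'}\le0$. Hence at most one index has $p_m(g)<c$.

Use $\arg\min_mp_m(\hat g)$ as a test. Under some true model $m$, we then have $p_m(\hat g)\ge c$ with probability at least $1/4$. Model $m$ has density bounded below with respect to $\mathbf P_0$. On this event, the infimum in (5) is therefore at least $\pi/C$. Theorem 3.4 completes the proof. □

## C Supplementary Discussion

**Ingredients with precedents.** The positive ray as learning target and the checkpoint-ordering question come from Anonymous (2027). The rate $\mathcal E$ and its relative-entropy deficit appear in Cooper & Meyn (2024), and related forms appear in Itkin (2026) and Zabolotnii (2026). The last of these also uses the empirical root $\hat\kappa$.

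Identity (1) is a form of the duality of Siegmund (1976). The envelope in Appendix B.3 is related to the optimal-stopping proofs of Moustakides (1986) and Ritov (1990). Its decomposition into threshold losses follows Schervish (1989). Averaging over one extra observation in Lemma A.3 is the self-correction idea of Blum et al. (1993).

**What is new.** To our knowledge, three results are new: the remainder in (3), with the uniform relative law it implies; the converse (5) for arbitrary scores; and the matching selection bounds in units of delay.
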